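# A short proof of the threshold for ℓ^p sparse recovery failure

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the theorem of Davies and Gribonval that locates the sharp threshold for ℓ^p recovery, $0<p\le1$, with dictionaries of unit spectral norm. The threshold is the maximum of $(t-1)/(t^{2/p}+t)$ over $t\ge 1$, and the recovery guarantee follows by summing Bernoulli's inequality over the largest entries of a null vector. No optimisation over null vectors and no decomposition into sparse vectors is needed. The proof covers both endpoint cases and the failure of ℓ^1 recovery with $\delta_{2m}$ arbitrarily close to $1/\sqrt2$.**

**We also refine the argument to obtain the exact threshold for each fixed sparsity and number of columns.**

## I. Introduction and state of the art

This paper revisits the question of how well conditioned a dictionary can be while ℓ^p minimisation still misses a sparse vector. Let $0<p\le1$, let $\mathbf\Phi\in\mathbb R^{M\times N}$ with $M<N$, and write $\|\mathbf y\|_p^p=\sum_j|y_j|^p$. A vector $\mathbf y^\star$ is *recovered* if it is the only solution of

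$$\min_{\mathbf y}\|\mathbf y\|_p\quad\text{s.t.}\quad\mathbf{\Phi y}=\mathbf{\Phi y}^\star. \tag{1}$$

A vector is $m$-sparse if it has at most $m$ nonzero entries. We say that $\mathbf\Phi$ *fails at sparsity $m$* if some $m$-sparse vector is not recovered. We write $\mathbf y_\Omega$ for $\mathbf y$ with its entries outside $\Omega$ set to zero, and put

$$\sigma_k^2(\mathbf\Phi):=\min\{\|\mathbf{\Phi y}\|_2^2:\ \mathbf y\text{ is }k\text{-sparse},\ \|\mathbf y\|_2=1\}.$$

The restricted isometry constant (RIC) $\delta_k$ is the least $\delta$ such that $1-\delta\le\|\mathbf{\Phi y}\|_2^2\le1+\delta$ for all $k$-sparse unit vectors $\mathbf y$.

### A. Known conditions for recovery and failure

Foucart and Lai [4] showed that $\delta_{2m}<2(3-\sqrt2)/7$ rules out ℓ^1 failure. Davies and Gribonval [2], [3] showed that no such guarantee can extend beyond $1/\sqrt2$.

*Theorem 1 (Davies–Gribonval):* Let $p=1$ and $\epsilon>0$. For some $m$, there is a dictionary with $\delta_{2m}\le1/\sqrt2+\epsilon$ that fails at sparsity $m$.

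They deduced this from the following general result.

*Theorem 2 (Davies–Gribonval):* Let $0<p\le1$, let $\eta_p\in(0,1)$ be the unique positive root of $\eta^{2/p}+1=\frac2p(1-\eta)$, and set

$$s_p:=1-\frac{2}{2-p}\,\eta_p.$$

- **(a)** Let $\mathbf\Phi\in\mathbb R^{M\times N}$ have unit spectral norm, with $2m\le M<N$. If $\sigma_{2m}^2(\mathbf\Phi)>s_p$, then every $m$-sparse vector is recovered. If $\eta_p$ is irrational, $\sigma_{2m}^2(\mathbf\Phi)\ge s_p$ is enough.
- **(b)** Given $\epsilon>0$, there are $m\ge1$, $N\ge2m+1$ and a dictionary $\mathbf\Phi\in\mathbb R^{(N-1)\times N}$ with orthonormal rows that fails at sparsity $m$ and has $\sigma_{2m}^2(\mathbf\Phi)\ge s_p-\epsilon$. If $\eta_p$ is rational, one can have $\sigma_{2m}^2(\mathbf\Phi)=s_p$.

The proof in [3] first reduces to one-dimensional null spaces. Its main work is then a constrained optimisation over null vectors: an optimal vector is shown to be piecewise flat, and the parameters of that shape are optimised.

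Sharp guarantees for arbitrary dictionaries came later. Cai and Zhang [1] proved that $\delta_{2m}<1/\sqrt2$ suffices when $p=1$, and gave failing examples for other orders of the RIC as well. Zhang and Li [9] proved that $\delta_{2m}<\eta_p/(2-p-\eta_p)$ suffices for $0<p\le1$. After rescaling, this gives a second route to the first assertion of (a). That route represents the tail of a null vector as a convex combination of sparse vectors and applies a quadratic identity to the pieces.

### B. New proof

We bound every offending null vector directly, without looking for an optimal one. Once the $2m$-th largest entry is scaled to modulus one, the required estimate splits into $m$ copies of a single scalar inequality. The equality case of that inequality explains both the failing dictionaries and the role of rationality.

Several ingredients come from earlier work, and each is reproved below. The passage to a null vector is that of Gribonval and Nielsen [5]. Lemma 1 and the two-level null vectors used for (b) are due to Davies and Gribonval [3]. Bounding the tail energy through the largest tail entry is also standard; see Mo and Li [7], Lai and Liu [6], and the statement in [8, Lemma 5]. The contribution here is the termwise comparison (4)–(6), which replaces the extremal analysis of [3].

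Section II contains the whole proof. Section III adds two refinements that are not needed for Theorems 1 and 2.

## II. The threshold from Bernoulli's inequality

Write $q=2/p\ge2$, $\eta=\eta_p$ and $s=s_p$. The equation for $\eta$ reads $\eta^q+qη=q-1$. Since $(q-1)(1-s)=q\eta$, we have $(q-1)s=\eta^q>0$. Therefore, for $t\ge1$,

$$(q-1)\big[s(t^q+t)-(t-1)\big]=(\eta t)^q-1-q(\eta t-1).$$

By Bernoulli's inequality, the right side is nonnegative and vanishes only at $\eta t=1$. Thus

$$f(t):=\frac{t-1}{t^q+t}\le s,\qquad\text{with equality exactly when }t=1/\eta. \tag{2}$$

*Lemma 1:* Let $N>2m$, let $\mathbf z\in\mathbb R^N$ be nonzero with $|z_1|\ge\dots\ge|z_N|$, and put $H=\sum_{j\le2m}z_j^2$ and $T=\sum_{j>2m}z_j^2$. If $\mathbf\Phi$ has unit spectral norm and $\mathbf{\Phi z}=0$, then

$$\sigma_{2m}^2(\mathbf\Phi)\le\frac{T}{H+T}.$$

Equality holds if the rows of $\mathbf\Phi$ form an orthonormal basis of $\mathbf z^\perp$.

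*Proof:* Let $\mathbf P$ be the orthogonal projection onto $\mathbf z^\perp$. For a unit vector $\mathbf y$,

$$\|\mathbf{\Phi y}\|_2^2=\|\mathbf{\Phi Py}\|_2^2\le\|\mathbf{Py}\|_2^2=1-\frac{\langle\mathbf y,\mathbf z\rangle^2}{H+T},$$

with equality when the rows form such a basis. By Cauchy–Schwarz, the maximum of $\langle\mathbf y,\mathbf z\rangle^2$ over $2m$-sparse unit vectors is $H$. ■

*Proof of Theorem 2(a):* Suppose that $\mathbf\Phi$ fails at sparsity $m$. We show that $\sigma_{2m}^2(\mathbf\Phi)\le s$, and that equality forces $\eta$ to be rational.

There are a vector $\mathbf y^\star$ supported in a set $\Omega$ of size $m$ and a null vector $\mathbf z\ne0$ such that

$$\|\mathbf y^\star\|_p^p\ge\|\mathbf y^\star+\mathbf z\|_p^p\ge\|\mathbf y^\star\|_p^p-\|\mathbf z_\Omega\|_p^p+\|\mathbf z_{\Omega^c}\|_p^p,$$

where the second step uses the subadditivity of $|\cdot|^p$. Order the coordinates so that $a_j:=|z_j|^p$ is nonincreasing. Then

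$$\sum_{j>m}a_j\le\|\mathbf z_{\Omega^c}\|_p^p\le\|\mathbf z_\Omega\|_p^p\le\sum_{j\le m}a_j. \tag{3}$$

If $a_{2m}=0$, then $\mathbf z$ is $2m$-sparse and $\sigma_{2m}^2(\mathbf\Phi)=0<s$. Otherwise scale $\mathbf z$ so that $a_{2m}=1$. The $m$ numbers $a_{m+1},\dots,a_{2m}$ are now at least one, and all later ones are at most one. Together with (3), this gives

$$T=\sum_{j>2m}a_j^q\le\sum_{j>2m}a_j\le\sum_{j\le m}(a_j-1), \tag{4}$$

$$H=\sum_{j\le2m}a_j^q\ge\sum_{j\le m}(a_j^q+1). \tag{5}$$

The ratio $T/(H+T)$ is strictly increasing in $T$ and nonincreasing in $H$. Using Lemma 1, then (4) and (5), and finally (2) for each of $a_1,\dots,a_m$, we obtain

$$\sigma_{2m}^2(\mathbf\Phi)\le\frac{T}{H+T}\le\frac{\sum_{j\le m}(a_j-1)}{\sum_{j\le m}(a_j^q+a_j)}\le s. \tag{6}$$

If $\sigma_{2m}^2(\mathbf\Phi)=s$, then $a_1=\dots=a_m=1/\eta$ by (2), and both inequalities in (4) are equalities. The first forces $a_j\in\{0,1\}$ for $j>2m$, so $T$ is an integer. The second gives $T=m(1/\eta-1)$. Hence $\eta=m/(m+T)$ is rational. ■

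*Proof of Theorem 2(b):* Take integers $L>m\ge1$, and set $t=L/m$, $N=m+L$ and

$$\mathbf z=(\underbrace{t^{1/p},\dots,t^{1/p}}_{m},\underbrace{1,\dots,1}_{L}). \tag{7}$$

Let the rows of $\mathbf\Phi$ be an orthonormal basis of $\mathbf z^\perp$, and let $\Omega=\{1,\dots,m\}$. The distinct vectors $\mathbf z_\Omega$ and $-\mathbf z_{\Omega^c}$ have the same image under $\mathbf\Phi$, and both have $\|\cdot\|_p^p=L$. So the $m$-sparse vector $\mathbf z_\Omega$ is not recovered. By Lemma 1,

$$\sigma_{2m}^2(\mathbf\Phi)=\frac{L-m}{mt^q+L}=f(t).$$

Here $t$ can be any rational number greater than one, $f$ is continuous, and $f(1/\eta)=s$. Choose $t$ close enough to $1/\eta$, or equal to it if $\eta$ is rational. ■

*Proof of Theorem 1:* Use the same dictionary with $p=1$. On $2m$-sparse unit vectors, $\|\mathbf{\Phi y}\|_2^2$ has minimum $f(t)$ and maximum $1$, the latter attained at $(0,\dots,0,1,-1)/\sqrt2$. Multiplying $\mathbf\Phi$ by $\sqrt{2/(1+f(t))}$ leaves problem (1) unchanged, makes both RIC bounds tight, and gives

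$$\delta_{2m}=\frac{1-f(t)}{1+f(t)}=\frac{t^2+1}{t^2+2t-1}.$$

This tends to $1/\sqrt2$ as $t\to1+\sqrt2$ through the rationals. ■

For example, $m=2$ and $L=5$ give a failing $6\times7$ dictionary with $\delta_4=29/41\approx0.7073$.

## III. Fixed dimensions and reweighted ℓ^1

The constant $s_p$ is a supremum over all dimensions. The same function $f$ also gives the answer when $m$ and $N$ are prescribed.

*Proposition 1 (Exact threshold):* Let $N>2m$. Among unit spectral norm dictionaries with $N$ columns that fail at sparsity $m$, the largest value of $\sigma_{2m}^2$ is

$$\max\{f(L/m):\ L\in\mathbb Z,\ m<L\le N-m\}.$$

*Proof:* Each of these values is attained by padding (7) with zeros. For the upper bound, keep the notation of the proof of Theorem 2(a), where we may again assume $a_{2m}=1$. Write

$$m+\sum_{j>2m}a_j=L+x,\qquad L\in\mathbb Z,\quad0\le x<1,$$

so that $m\le L\le L+x\le N-m$. Put $\lambda=x^q$, $T_k=k-m$ and $H_k=m+m^{1-q}k^q$. Note that $T_k/(H_k+T_k)=f(k/m)$.

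If two numbers lie in $(0,1)$, moving mass from the smaller to the larger until one reaches $0$ or $1$ does not decrease the sum of their $q$-th powers. Repeating this on the $a_j$ with $j>2m$ shows that

$$T\le L-m+x^q=(1-\lambda)T_L+\lambda T_{L+1}.$$

Increments of a convex function are nondecreasing, so

$$(L+x)^q-L^q\ge(Lx+x)^q-(Lx)^q=\lambda\big((L+1)^q-L^q\big).$$

By (3), $\sum_{j\le m}a_j\ge L+x$. Hence (5) and Jensen's inequality give

$$H\ge m+m^{1-q}(L+x)^q\ge(1-\lambda)H_L+\lambda H_{L+1}.$$

Consequently $T/(H+T)$ is at most a weighted mean of $f(L/m)$ and $f((L+1)/m)$. The second has positive weight only if $x>0$, and in that case $L+1\le N-m$. Since $f(1)=0$, Lemma 1 completes the proof. ■

The failure in (7) is a tie, but it can be made strict. Multiply the first $m$ entries of $\mathbf z$ by $1+\gamma$, with $\gamma>0$, before constructing $\mathbf\Phi$. Then $\|\mathbf z_\Omega\|_p>\|\mathbf z_{\Omega^c}\|_p$, while by Lemma 1 the changes in $\sigma_{2m}^2$ and in the rescaled $\delta_{2m}$ vanish as $\gamma\to0$.

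For $p=1$, the argument of [2, Proposition 1] then applies to reweighted ℓ^1 schemes with no convention for breaking ties. Suppose step $n$ minimises $\|\mathbf W_n\mathbf y\|_1$ subject to $\mathbf{\Phi y}=\mathbf{\Phi z}_\Omega$. Here $\mathbf W_1=\mathbf{Id}$, and each later $\mathbf W_n$ is a nonzero, nonnegative diagonal matrix that takes its largest value wherever the previous iterate vanishes. The feasible vectors are $\mathbf z_\Omega-\alpha\mathbf z$, $\alpha\in\mathbb R$, with cost

$$|1-\alpha|\,\|\mathbf W_n\mathbf z_\Omega\|_1+|\alpha|\,\|\mathbf W_n\mathbf z_{\Omega^c}\|_1.$$

When the weights are maximal on $\Omega$, the first norm exceeds the second, so $\alpha=1$ is the only minimiser. The resulting iterate $-\mathbf z_{\Omega^c}$ vanishes on $\Omega$. By induction, every iterate is this incorrect vector.

## IV. Where does the constant come from?

The proof gives $\eta_p$ a concrete meaning. A null vector on the edge of failure balances each large entry against $t$ entries of modulus one, and $f(t)$ is the fraction of its energy that lies outside its $2m$ largest coordinates. The best ratio is $t=1/\eta_p$. It can be realised with whole numbers of coordinates exactly when $\eta_p$ is rational.

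The spectral norm hypothesis enters only through Lemma 1, where $\mathbf\Phi$ is applied to a vector that need not be sparse. The RIC guarantees of [1] and [9] assume bounds on sparse vectors alone. They go beyond Theorem 2 and are neither used nor reproved here.
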